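\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Anytime Monte Carlo with Arbitrary Hold Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain interrupted at a real-time deadline tends to be found in
states that are slow to update. Murray, Singh and Lee correct this length
bias by updating $K+1$ chains in turn and discarding the one at work when
the deadline arrives. Their justification is a stationarity result, for
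hold times that are bounded below and have bounded conditional mean. We
prove that, for every ergodic kernel, the $K$ remaining states converge in
total variation to independent draws from the target, whatever the
distribution of hold times. It may be arithmetic, or have no finite moments.
The error at a finite deadline is at most the probability of completing
fewer than $m$ updates per chain, plus a term that vanishes in $m$ and does
not depend on the hold times. For a kernel with mixing time $T$, order
$T\log(KT/\delta)$ updates per chain give error $\delta$. The factor
$\log T$, which does not arise when the number of updates is fixed in
advance, is shown to be necessary up to a factor $\log\log T$.
\end{abstract}

\section{Introduction}

Deadlines are a natural way to organise a distributed Monte Carlo
computation. If all processors stop their Markov chain Monte Carlo (MCMC)
moves at the same real time, none has to wait for the others before a
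resampling or exchange step. The difficulty is that the cost of a move, its
\emph{hold time}, usually depends on the states involved. A chain is then
more likely to be interrupted in an expensive state, and a later deadline
does not cure this.

\citet{MSL} proposed a simple remedy: interleave $K+1$ chains on one
processor, and return the $K$ that are waiting at the deadline. Their main
result (Proposition~5 and Corollary~6 there) is that, when the real-time
process is stationary, these $K$ states are independent draws from the
target. It assumes that hold times (1) exceed some $\epsilon>0$, (2) have
conditional mean bounded over the state space, and (3) have a distribution
that does not change in time. Convergence to stationarity is stated there
without proof, and no bound is given for a finite deadline. Yet the hold
time distribution is the part of the problem about which least is known.
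Assumption (2) can also fail in the intended applications. A move that
simulates data until they resemble the observations, as in approximate
Bayesian computation, has a mean cost inversely proportional to a
probability that is seldom bounded away from zero.

Our first contribution is to show that the construction is valid without
assumptions (1) and (2), and with nothing in their place. The returned
states converge in total variation for every ergodic kernel and every hold
time distribution. This follows from a finite-deadline bound in which hold
times enter only through the number of updates completed. Assumption (3)
cannot be dropped altogether, but for uniformly ergodic kernels it is needed
only approximately, and only in a window before the deadline.

Our second contribution is to quantify the cost of interruption. For a
kernel with mixing time $T$, and fixed $K$ and accuracy, order $T\log T$
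updates per chain always suffice. Conversely, we construct two-chain examples
where the error is close to one after order $T\log T/\log\log T$ updates.

The closest subsequent work is that of \citet{ASM}, who extend the
stationarity result to chains with different targets under the same three
assumptions. The established route from stationarity to convergence is
Markov renewal theory. It gives convergence to the stationary distribution
when hold times are non-arithmetic with finite stationary mean
\citep{Als94,Als97}. Rates need more: the recent exponential rate of
\citet{CHJ}, for example, assumes geometric ergodicity, exponential moments
and a spread-out condition, and depends on the hold time distribution. Such
results concern the whole real-time process. In our generality that process
need not converge (Section~\ref{sec:working}), so a different argument is
required. For averages, as opposed to final states, deadline bias was studied
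by \citet{GH90,GH91} using the exchangeability of independent replicates, and
recently by \citet{HGS} for asynchronous importance sampling.

Our proof shows that the chains become nearly exchangeable, jointly with the
event that the deadline has not passed. It borrows several ideas. The
telescoping sum over chains that are one step apart resembles that of
\citet{GR}. Regenerations come from the splitting technique of \citet{AN}
and \citet{Num}, and the cancellation between exchanged paths is the
determinant argument of \citet{KM}. To pass from Fourier transforms to a
hard deadline we follow \citet{GKM}, who treat threshold functions of
independent variables by way of integer weights \citep{MTT} and the
Dirichlet kernel, and who also shrink large alphabets by subsampling.

Section~\ref{sec:framework} states the main theorem and the two propositions
behind it, with the arguments collected in Appendix~\ref{sec:proofs}.
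Section~\ref{sec:methods} draws consequences for compute budgets, changing
hardware and sequential Monte Carlo (SMC). Section~\ref{sec:examples} gives
examples and the lower bound. Sections~\ref{sec:discussion} and
\ref{sec:conclusion} discuss what remains open and conclude.

\section{Framework\label{sec:framework}}

Let $\kappa(\dd y\mid x)$ be a Markov kernel on a standard Borel space $\X$,
with invariant distribution $\pi$. Write $\law(Y)$ for the law of $Y$, and
$\|\mu-\mu'\|=\sup_{0\le f\le1}|\mu(f)-\mu'(f)|$ for total variation
distance. We call $\kappa$ \emph{ergodic} if
$\|\kappa^m(\cdot\mid x)-\pi\|\to0$ for every $x$; equivalently, it is
aperiodic and positive Harris recurrent. It has \emph{mixing time at most}
$T$, a positive integer, if $\|\kappa^T(\cdot\mid x)-\pi\|\le1/4$ for every
$x$.

A \emph{timing} of $\kappa$ is any Markov kernel $Q(\dd y,\dd h\mid x)$ from
$\X$ to $\X\times(0,\infty)$ whose first marginal is $\kappa$. The hold time
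$h$ may thus depend in any way on the old state, the new state and auxiliary
randomness.

Fix $K\ge1$ and an initial state $X_0=\mathbf{x}=(x^1,\dots,x^{K+1})$. In
the multiple chain construction, the chain in position $K+1$ is updated and
the positions are then rotated: given the past,
\[
(X_{n+1}^1,H_n)\sim Q(\cdot\mid X_n^{K+1}),\qquad
X_{n+1}^{k+1}=X_n^k\quad(1\le k\le K).
\]
Arrival times are $A_n=H_0+\dots+H_{n-1}$, and $N(t)=\max\{n:A_n\le t\}$,
with $N(t)=0$ for $t<0$. For ergodic $\kappa$ this count is finite almost
surely. Indeed, for some $\epsilon>0$ the set
$\{x:Q(h>\epsilon\mid x)>\epsilon\}$ has positive mass under $\pi$, so it is
visited infinitely often, and $A_n\to\infty$ by the conditional
Borel--Cantelli lemma.

A \emph{sweep} is $K+1$ transitions, one for each chain, and
$M(t)=\lfloor N(t)/(K+1)\rfloor$ sweeps are complete at time $t$. The
waiting states are $W_n=X_n^{1:K}$, and the algorithm returns
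$W(t)=W_{N(t)}$. Its error is
\[
\err(t)=\|\law(W(t))-\pi^{\otimes K}\|.
\]

\begin{thm}\label{thm:main}
Let $\kappa$ be ergodic. There is a sequence $\varepsilon_m\to0$, depending
only on $\kappa$, $K$ and $\mathbf{x}$, such that for every timing $Q$,
every deadline $t\ge0$ and every integer $m\ge0$,
\begin{equation}\label{eq:main}
\err(t)\le\Pr(M(t)<m)+\varepsilon_m.
\end{equation}
In particular, $\err(t)\to0$ as $t\to\infty$, for every timing. Moreover:
\begin{enumerate}
\item[(a)] Suppose that $\kappa$ is geometrically ergodic, in the sense that
$\kappa V\le\lambda V+b$ and
$\|\kappa^m(\cdot\mid x)-\pi\|\le bV(x)\lambda^m$ for some
$V:\X\to[1,\infty)$, $\lambda\in(0,1)$ and $b\in(0,\infty)$. Then one may take
\[
\varepsilon_m=cK^2\max_kV(x^k)\,\rho^m,
\]
where $c<\infty$ and $\rho<1$ depend only on $\kappa,V,\lambda,b$.
\item[(b)] Suppose that $\kappa$ has mixing time at most $T$. Then, for an
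absolute constant $c_1\geq1$, one may take
\[
\varepsilon_m=c_1K^2T\exp\Big(-\frac{m}{512\,T}\Big).
\]
\end{enumerate}
\end{thm}

The hypothesis cannot be weakened, since for the timing $H\equiv1$,
convergence from every initial state implies that $\kappa$ is ergodic. The
construction is therefore valid for all timings and initial states exactly
when the underlying MCMC algorithm is.

\subsection{Establishing exchangeability}

The states waiting just after the $n$th arrival are $X_n^{1:K}$, and those
waiting just before it are $X_n^{2:K+1}$. If $X_n$ were exchangeable given
$\{A_n\le t\}$, that arrival would make no difference to the law of the
output. The exact value of $A_n$ may encode the entire history of the
chains, so we cannot hope for exchangeability given $A_n$ itself. We show,
however, that a single comparison of $A_n$ with $t$ says very little about
which chain is which.

For ergodic $\kappa$, Theorem~5.2.2 of \citet{MT} provides a set $C$ with
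$\pi(C)>0$, an integer $\ell\ge1$, and a measure that charges $C$ and lies
below $\kappa^\ell(\cdot\mid x)$ for all $x\in C$. Restricting this measure
to $C$ and normalising gives $\beta\in(0,1)$ and a distribution $\nu$ with
\begin{equation}\label{eq:minor}
\kappa^\ell(\cdot\mid x)\ge\beta\nu\quad(x\in C),\qquad\nu(C)=1,\qquad\pi(C)>0.
\end{equation}
For any such $(C,\ell,\beta,\nu)$, define on pairs $\mathbf{u}\in\X^2$
\[
P=\kappa^{2\ell}\otimes\kappa^{2\ell},\qquad
\gamma=\beta^4\,\I_{C\times C},\qquad
L(\cdot\mid\mathbf{u})=P(\cdot\mid\mathbf{u})-\tfrac18\gamma(\mathbf{u})\nu^{\otimes2}.
\]
By \eqref{eq:minor}, $P\ge\gamma\nu^{\otimes2}$, so that
$\frac78P\le L\le P$. Put
\[
d_j=c_0\,L^{\lfloor j/(2\ell)\rfloor}1,\qquad
c_0=\sup_{r=0,1,\dots}\big\{1+\log[(12r+2)!]\big\}(6/7)^r<\infty.
\]
The functions $d_j$ on $\X^2$ are non-increasing in $j$ and do not involve
the timing.

\begin{prop}\label{prop:exchange}
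Run two independent chains $(Y_j)$ and $(Y'_j)$ from $x$ and $x'$ under any
one timing $Q$. Let $S_j$ and $S_j'$ be the total hold times of their first
$j$ steps. For all $j\ge0$, $s\in\mathbb{R}$ and measurable $g:\X\to[0,1]$,
\[
\Big|\E\big[\{g(Y_j)-g(Y_j')\}\,\I\{S_j+S_j'\le s\}\big]\Big|\le d_j(x,x').
\]
\end{prop}

Summing over arrivals then controls everything that happens after sweep $m$.
Chains may be one step apart, so we set
\[
\bar d_j(x,x')=\max\Big\{d_j(x,x'),\int d_j(y,x')\,\kappa(\dd y\mid x)\Big\},
\qquad
\Gamma_m(\mathbf{x})=K(K+1)\sum_{j\ge m}\max_{k\ne k'}\bar d_j(x^k,x^{k'}).
\]

\begin{prop}\label{prop:telescope}
For every timing, $t\in\mathbb{R}$ and $m\ge0$, with $n_0=m(K+1)$,
\[
\|\law(W_{N(t)\vee n_0})-\law(W_{n_0})\|\le\Gamma_m(\mathbf{x}).
\]
\end{prop}

This reduces Theorem~\ref{thm:main} to estimates on $L$, which concern the
kernel $\kappa$ alone.

\section{Methods\label{sec:methods}}

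In this section $\kappa$ has mixing time at most $T$, and $\varepsilon_m$ is
that of Theorem~\ref{thm:main}(b), which is free of the initial state.

\subsection{Setting the compute budget}

To choose a deadline it is enough to know how long a given number of sweeps
is likely to take.

\begin{cor}\label{cor:budget}
Let $\delta\in(0,1)$ and $m=\lceil512\,T\log(2c_1K^2T/\delta)\rceil$. Then
$\err(t)\le\delta$ whenever $\Pr(M(t)<m)\le\delta/2$. This holds in each of
the following cases:
\begin{enumerate}
\item[(a)] $\E[H\mid x]\le\bar h$ for all $x$, and
$t\ge2(K+1)m\bar h/\delta$;
\item[(b)] $\E[e^{H/\bar h}\mid x]\le e$ for all $x$, and
$t\ge\bar h\{(K+1)m+\log(2/\delta)\}$.
\end{enumerate}
\end{cor}

In case (b) the error decays exponentially in real time, with no
non-arithmetic or spread-out condition.

\subsection{Hold times that change in time}

\citet{MSL} ask whether their assumption of homogeneity can be relaxed. One
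relaxation is immediate. Let $H_n$ measure work, and let the processor supply
$\Theta(t)$ units of work by time $t$, where $\Theta$ is any non-decreasing
process independent of $(X_n,H_n)_{n\ge0}$. The output is $W(\Theta(t))$, and
conditioning on $\Theta(t)$ gives \eqref{eq:main} with $M(\Theta(t))$ in
place of $M(t)$. The next result allows changes that interact with the
state.

\begin{cor}\label{cor:window}
Let $Q$ be a timing and $0\le s\le t$. Let the conditional laws of
$(X^1_{n+1},H_n)$ given the past be arbitrary, subject to $A_n\to\infty$,
except that they are within total variation distance $\eta$ of
$Q(\cdot\mid X_n^{K+1})$ whenever $A_n\in[s,t]$. If $D$ is the number of $n$
with $A_n\in[s,t]$, then for every $m$
\[
\err(t)\le\Pr\big(D\le m(K+1)\big)+2\eta\,\E[D]+\varepsilon_m.
\]
\end{cor}

For example, the bias caused by an abrupt switch of timing decays
geometrically in the number of sweeps that follow the switch.

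\subsection{SMC with anytime moves}

In the distributed SMC algorithm of \citet{MSL}, each processor moves its
particles by the multiple chain construction, with its own timing. Suppose
that the processors run independently given the resampled particles, that
the extra particle starts a fresh move, and that each move kernel has finite
mixing time. Then Theorem~\ref{thm:main}(b) applies conditionally to each
processor at each step. Compare with the ideal algorithm whose move steps
return independent draws from the current target. Replacing the move steps
by ideal ones, from last to first, shows that the joint laws of all returned
particles differ in total variation by at most the sum of the right side of
\eqref{eq:main} over steps and processors.

\section{Examples\label{sec:examples}}

\subsection{The working chain need not converge\label{sec:working}}

Let $K=1$ and $\X=\{0,1\}$, let $\kappa$ draw a fair bit, and start from
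$(0,0)$. Let a move from $x$ to $y$ take time $3+y-x$. Assumptions (1)--(3)
hold, and $A_n=3n+X_n^1+X_n^2$. Take $n\ge3$. At $t=3n+2$ we have $N(t)=n$,
so the working state is $1$ with probability $1/2$. At $t=3n$ it is $1$ only
when $X_n\ne(0,0)$ and $X^2_{n-1}=1$, which has probability $3/8$. The
real-time process therefore has no limit, although the waiting state
converges by Theorem~\ref{thm:main}.

\subsection{Some homogeneity is necessary}

Keep the same kernel and $K=1$. Let a move that starts at integer time $s$
and produces $y$ take the time $h\in\{1,2\}$ for which $s+h\equiv y\pmod2$.
The hold times are independent and uniform on $\{1,2\}$. At an even time
$t\ge2$, $W(t)=0$ exactly when there is an arrival at $t$. By the discrete
renewal theorem this has limiting probability $2/3$, so the bias persists.

\subsection{The number of sweeps required}

Let $\pi$ have no atoms, $T\ge4$ and $H\equiv1$. Let $\kappa$ redraw from
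$\pi$ with probability $2/T$ and otherwise stay put. Its mixing time is at
most $T$, and the error after $m$ sweeps is $1-\{1-(1-2/T)^m\}^K$. An error
of at most $\delta\le1/4$ requires $m\ge(T/4)\log\{K/(2\delta)\}$. The number
of sweeps in Corollary~\ref{cor:budget} is thus optimal, up to an absolute
constant, when also $K/\delta\ge T$.

For fixed $K$ and $\delta$, a run of prescribed length needs only order $T$
sweeps, while Corollary~\ref{cor:budget} asks for order $T\log T$. Nearly
all of the extra factor is necessary.

\begin{thm}\label{thm:lower}
Let $K=1$. For each even $k\geq2$ there are a kernel on a countable space
with mixing time at most $T=24k^{18k+5}$, a timing in which the hold time is
a two-valued function of the current state, an initial state and a deadline
$t$, such that
\[
\Pr\big(M(t)\ge kT/96\big)\to1\quad\text{and}\quad\err(t)\to1
\qquad\text{as }k\to\infty.
\]
Here $k\sim\log T/(18\log\log T)$.
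\end{thm}

These examples satisfy assumptions (1)--(3). The elapsed time records the
history of both chains, and the working chain spaces its slow moves so that
the deadline catches the waiting chain in a set of small target probability.

\section{Discussion\label{sec:discussion}}

The upper and lower bounds reflect the same mechanism. One comparison of the
clock with the deadline reveals exponentially little, but order $T$
comparisons are made in each mixing time, and together they can read order
$\log T$ bits of the clock. The construction for Theorem~\ref{thm:lower}
spends order $\log\log T$ bits to record each mixing time of history. We do
not know whether this can be avoided, and so leave a gap of $\log\log T$. No
attempt has been made to optimise the numerical constants.

Two limits of scope should be noted. First, the proof requires the chains on
one processor to share a kernel and a timing, so it does not cover a
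processor that runs several temperatures as in \citet{ASM}. Second, the
bound is informative once the budget allows the kernel to mix. SMC is often
run with far fewer moves, relying on a good initialisation, and that regime
needs a separate analysis.

\section{Conclusion\label{sec:conclusion}}

Discarding the working chain removes the bias of a real-time deadline, in
the limit, for every ergodic kernel and every time-homogeneous hold time
distribution. The rate can be bounded from the kernel and the number of
sweeps completed. In the worst case, interruption inflates the required
number of sweeps by a nearly logarithmic factor in the mixing time.

\appendix

\section{Proofs\label{sec:proofs}}

We begin with a finite problem, in which two paths cross a layer of three
points. A \emph{route} is a triple $(k_1,k_2,\sigma)$, where $k_1\ne k_2$
lie in $\{1,2,3\}$ and $\sigma$ is a permutation of $\{1,2\}$. There are
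$12$ routes. For real matrices $a$ of size $2\times3$ and $b$ of size
$3\times2$, the \emph{length} of the route is
\[
w=a_{1k_1}+b_{k_1\sigma(1)}+a_{2k_2}+b_{k_2\sigma(2)}.
\]

\begin{lem}\label{lem:routes}
Fix $r\ge0$ such pairs of matrices. For each, choose a route uniformly and
independently, with permutation $\sigma_i$ and length $w_i$. For every
$s\in\mathbb{R}$,
\[
\Big|\E\Big[\prod_{i=1}^r\sgn(\sigma_i)\;\I\Big\{\sum_{i=1}^rw_i\le s\Big\}\Big]\Big|
\le c_0(7/8)^r.
\]
\end{lem}

\begin{proof}
In this proof only, $\pi$ is the usual constant. As $c_0\ge1$, we may assume
$r\ge1$.

\emph{Step 1: one route.} For any real $a,b,\theta$, let
$\mathsf{A}=(e^{\mathrm{i}\theta a_{pk}})$ and
$\mathsf{B}=(e^{\mathrm{i}\theta b_{kp}})$. In the expansion
\[
\det(\mathsf{AB})=\sum_{k_1,k_2}\sum_\sigma\sgn(\sigma)\,
\mathsf{A}_{1k_1}\mathsf{B}_{k_1\sigma(1)}\mathsf{A}_{2k_2}\mathsf{B}_{k_2\sigma(2)}
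\]
the terms with $k_1=k_2$ cancel, leaving
$12\,\E[\sgn(\sigma)e^{\mathrm{i}\theta w}]$. By the Cauchy--Binet formula
and the Cauchy--Schwarz inequality,
$|\det(\mathsf{AB})|^2\le\det(\mathsf{AA}^*)\det(\mathsf{B}^*\mathsf{B})$.
Both matrices on the right are $2\times2$ and positive semidefinite with
diagonal entries $3$, so each determinant is at most $9$. Hence
\begin{equation}\label{eq:fourier}
\big|\E[\sgn(\sigma)e^{\mathrm{i}\theta w}]\big|\le9/12=3/4.
\end{equation}

\emph{Step 2: integer lengths} \citep[cf.][]{MTT}. List the $d=12r$ matrix
entries as $c\in\mathbb{R}^d$. Then $\sum_iw_i=c\cdot z$, where
$z\in\{0,1\}^d$ records the entries used. Consider the polyhedron of
$(c',s')\in\mathbb{R}^{d+1}$ such that, for all $z\in\{0,1\}^d$,
\[
c'\cdot z-s'\le0\ \text{ if }c\cdot z\le s,\qquad
c'\cdot z-s'\ge1\ \text{ otherwise}.
\]
It contains a large multiple of $(c,s)$, and it contains no line because the
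vectors $(z,-1)$ span $\mathbb{R}^{d+1}$. So it has a vertex, which solves a
nonsingular system of order $d+1$ with coefficients and right side in
$\{0,\pm1\}$. Multiply this vertex by the absolute determinant of the system,
which is at least one. The result stays in the polyhedron and, by Cramer's
rule, has integer coordinates of modulus at most $(d+1)!$. For this
$(c',s')$, the integer $Z=c'\cdot z-s'$ satisfies $|Z|<J:=(d+2)!$, and
$Z\le0$ exactly when $\sum_iw_i\le s$.

\emph{Step 3: inversion} \citep[cf.][Lemma~9.2]{GKM}. We have
\[
\I\{Z\le0\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm{i}\theta Z}
\sum_{j=0}^{J-1}e^{\mathrm{i}j\theta}\,\dd\theta,
\qquad
\Big|\sum_{j=0}^{J-1}e^{\mathrm{i}j\theta}\Big|\le\min\{J,\pi/|\theta|\}.
\]
Independence and \eqref{eq:fourier}, applied to the matrices listed in $c'$,
give $|\E[\prod_i\sgn(\sigma_i)e^{\mathrm{i}\theta Z}]|\le(3/4)^r$. The
quantity in the lemma is therefore at most
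\[
(3/4)^r\,\frac1\pi\int_0^\pi\min\{J,\pi/\theta\}\,\dd\theta
=(3/4)^r(1+\log J)\le c_0(7/8)^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Disintegrate the law of $(Y_\ell,S_\ell)$, started from $x$, as
$\kappa^\ell(\dd y\mid x)\tau(\dd h\mid x,y)$. A \emph{block} consists of
$2\ell$ steps of both chains. Let $\mathcal{B}(\cdot\mid\mathbf{u})$ be the
joint law of the final pair and the combined hold time of a block started
from $\mathbf{u}\in\X^2$. It is generated by drawing two midpoints and two
endpoints using $\kappa^\ell$, and adding four conditionally independent
times drawn from $\tau$. Define $\mathcal{B}_1$ in the same way, but with
the four points drawn independently from $\nu$. By \eqref{eq:minor},
\[
\mathcal{B}=\gamma\mathcal{B}_1+(1-\gamma)\mathcal{B}_0
\]
for a Markov kernel $\mathcal{B}_0$. The kernel $\mathcal{B}$ is symmetric:
exchanging the initial states has the same effect as exchanging the final
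states and keeping the time.

Let $I=\lfloor j/(2\ell)\rfloor$ and $\mathbf{U}_0=(x,x')$. For
$i=1,\dots,I$, generate a pair $\mathbf{U}_i$, a time $w_i$ and a
permutation $\sigma_i$ as follows.
\begin{itemize}
\item With probability $1-\gamma(\mathbf{U}_{i-1})$, draw
$(\mathbf{U}_i,w_i)\sim\mathcal{B}_0(\cdot\mid\mathbf{U}_{i-1})$ and let
$\sigma_i$ be the identity.
\item Otherwise, call the block \emph{marked}. Draw $U_i^1,U_i^2$ and three
midpoints $v^1,v^2,v^3$ independently from $\nu$. Given these, draw
$a_{pk}\sim\tau(\cdot\mid U_{i-1}^p,v^k)$ and
$b_{kp}\sim\tau(\cdot\mid v^k,U_i^p)$ independently, for $p\le2$ and $k\le3$.
Choose an independent uniform route, with permutation $\sigma_i$ and length
$w_i$.
\end{itemize}
Finally, run both chains from $\mathbf{U}_I$ for the remaining $j-2\ell I$
steps, to obtain $(\mathbf{U}_{I+1},w_{I+1})$, and let $\sigma_{I+1}$ be the
identity.

Write $\sigma\mathbf{U}=(U^{\sigma(1)},U^{\sigma(2)})$. A fixed route uses
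two distinct midpoints, so in a marked block $(\sigma_i\mathbf{U}_i,w_i)$
has law $\mathcal{B}_1(\cdot\mid\mathbf{U}_{i-1})$. Averaging over the mark,
its law given all earlier blocks is $\mathcal{B}(\cdot\mid\mathbf{U}_{i-1})$.
By symmetry, the pairs $\sigma_1\cdots\sigma_i\mathbf{U}_i$ and times $w_i$
also evolve according to $\mathcal{B}$. The kernel of the final, shorter
block is symmetric too. We may therefore take
$(Y_j,Y_j')=\sigma_1\cdots\sigma_{I+1}\mathbf{U}_{I+1}$ and
$S_j+S_j'=\sum_iw_i$, and then
\[
g(Y_j)-g(Y_j')=\{g(U_{I+1}^1)-g(U_{I+1}^2)\}\prod_i\sgn(\sigma_i).
\]

Condition on the pairs $\mathbf{U}_i$, the marks, the matrices and the times
of the unmarked blocks. None of these depends on the routes, which remain
independent and uniform. Lemma~\ref{lem:routes} bounds the modulus of the
conditional expectation by $c_0(7/8)^r$, where $r$ is the number of marked
blocks. Since $L=\frac78\gamma\nu^{\otimes2}+(P-\gamma\nu^{\otimes2})$, we
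have $\E[(7/8)^r]=L^I1(x,x')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:telescope}]
For measurable $f:\X^K\to[0,1]$,
\[
f(W_{N(t)\vee n_0})-f(W_{n_0})=\sum_{n>n_0}\{f(W_n)-f(W_{n-1})\}\,\I\{A_n\le t\}.
\]
The partial sums lie in $[-1,1]$, so expectations may be taken term by term.
As $W_n=X_n^{1:K}$ and $W_{n-1}=X_n^{2:K+1}$,
\[
f(W_n)-f(W_{n-1})=\sum_{k=1}^K\{g_{n,k}(X_n^k)-g_{n,k}(X_n^{k+1})\},\qquad
g_{n,k}(y)=f(X_n^{1:k-1},y,X_n^{k+2:K+1}).
\]
Fix $n$ and $k$, and let $j=\lfloor n/(K+1)\rfloor$. The $K+1$ chains, each
with its own hold times, are independent. After $n$ transitions each is in a
deterministic position and has made a deterministic number of steps, either
$j$ or $j+1$. The time $A_n$ is the sum of their total hold times.

Condition on all chains except those in positions $k$ and $k+1$. This fixes
$g_{n,k}$ and turns $\{A_n\le t\}$ into an upper bound on the combined time
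of those two. If they have made equally many steps, apply
Proposition~\ref{prop:exchange} and $d_{j+1}\le d_j$. If one has made an
extra step, condition also on its first step and hold time, and then apply
Proposition~\ref{prop:exchange}. In both cases
\[
\Big|\E\big[\{g_{n,k}(X_n^k)-g_{n,k}(X_n^{k+1})\}\,\I\{A_n\le t\}\big]\Big|
\le\max_{i\ne i'}\bar d_j(x^i,x^{i'}).
\]
Each $j\ge m$ arises from at most $K(K+1)$ pairs $(n,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0=m(K+1)$. Then $W(t)=W_{N(t)\vee n_0}$ unless $M(t)<m$, and
$W_{n_0}$ has law $\bigotimes_{k=1}^K\kappa^m(\cdot\mid x^k)$. For $u\le m$,
we may condition on the first $u$ sweeps and apply
Proposition~\ref{prop:telescope} with $m-u$ sweeps and deadline
$t-A_{u(K+1)}$. This gives \eqref{eq:main} with
\begin{equation}\label{eq:eps}
\varepsilon_m=\sum_{k=1}^K\|\kappa^m(\cdot\mid x^k)-\pi\|
+\min_{0\le u\le m}\E\big[1\wedge\Gamma_{m-u}(X_{u(K+1)})\big],
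\end{equation}
which does not depend on the timing. It remains to estimate \eqref{eq:eps}.

\emph{The general case.} Let $G=\sum_{i\ge0}L^i1$, so that
$\sum_jd_j=2\ell c_0G$. We first bound $\nu^{\otimes2}(G)$, as in Kac's
formula for mean return times. Invariance gives
$\pi^{\otimes2}L=\pi^{\otimes2}-\zeta\nu^{\otimes2}$, where
$\zeta=\beta^4\pi(C)^2/8>0$. Hence
\[
\zeta\,\nu^{\otimes2}(G)
=\sum_{i\ge0}\big\{\pi^{\otimes2}(L^i1)-\pi^{\otimes2}(L^{i+1}1)\big\}\le1.
\]
Also $PG\le\frac87LG\le\frac87G$, so $G$ is integrable under
$(\nu\kappa^{2\ell i})^{\otimes2}$ for every $i$. By \eqref{eq:minor},
\[
\nu\kappa^{j+\ell+n}\ge\beta\,(\nu\kappa^j)(C)\;\nu\kappa^n,
\]
and $(\nu\kappa^j)(C)\to\pi(C)>0$. So for each $n$ and all sufficiently
large $i$, $\nu\kappa^n$ is bounded by a multiple of $\nu\kappa^{2\ell i}$.
It follows that $G$ is integrable under $\nu\kappa^n\otimes\nu\kappa^{n'}$
for all $n,n'$. Bounding the maxima in the definitions of $\bar d_j$ and
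$\Gamma_0$ by sums, we see that $\Gamma_0$ is integrable under
$(\nu\kappa^n)^{\otimes(K+1)}$ for all $n$. These measures converge to
$\pi^{\otimes(K+1)}$ in total variation, so $F=\{\Gamma_0<\infty\}$ has
$\pi^{\otimes(K+1)}(F)=1$.

On $F$ we have $\Gamma_m\to0$. For every $u$, dominated convergence in
\eqref{eq:eps} now gives
$\limsup_m\varepsilon_m\le\Pr(X_{u(K+1)}\notin F)$, and by ergodicity the
right side vanishes as $u\to\infty$. Thus $\varepsilon_m\to0$. Hold times are
finite, so $\Pr(M(t)<m)\to0$ as $t\to\infty$ for fixed $m$, and
$\err(t)\to0$ follows.

\emph{Part (a).} Let $(C_0,\ell_0,\beta_0,\nu_0)$ satisfy \eqref{eq:minor}
and put $b'=2b/(1-\lambda)$. Take $v\ge2b'/(1-\lambda)$ so large that
$C=\{V\le v\}$ has $\pi(C)>0$ and $\nu_0(C)>0$. For some $n$,
$\kappa^n(C_0\mid x)\ge\pi(C_0)/2$ for all $x\in C$. So \eqref{eq:minor}
holds for this $C$, with $\ell=n+\ell_0$, $\nu=\nu_0(\cdot\mid C)$ and
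$\beta=\beta_0\pi(C_0)\nu_0(C)/2$. We define $L$ from this choice.

The function $\bar V(x,x')=V(x)+V(x')$ satisfies
$P\bar V\le\lambda\bar V+b'$. In the manner of \citet{HM}, let $U=1+a\bar V$
with $a=\beta^4/(16b')$. From $LU\le L1+aP\bar V$ we obtain
\[
LU\le1-\frac{\beta^4}{16}+\lambda a\bar V\ \text{ on }C\times C,\qquad
LU\le1+\frac{1+\lambda}2\,a\bar V\ \text{ elsewhere},
\]
since $\bar V>v$ outside $C\times C$. Hence $LU\le\rho_1U$, where
\[
\rho_1=\max\Big\{1-\frac{\beta^4}{16},\ \lambda,\
\frac{1+(1+\lambda)av/2}{1+av}\Big\}<1.
\]
Thus $d_j\le c_0\rho_1^{\lfloor j/(2\ell)\rfloor}U$. As
$\kappa V\le(\lambda+b)V$, the same bound holds for $\bar d_j$ up to a
constant. Take $u=0$ in \eqref{eq:eps} and sum the geometric series.

\emph{Part (b).} Let $p(x,y)$ be the minimum of $1$ and a jointly measurable
density, with respect to $\pi$, of the absolutely continuous part of
$\kappa^T(\cdot\mid x)$. Then $\int p(x,y)\pi(\dd y)\ge3/4$ for all $x$. Let
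$\bar p(y)=\int p(z,y)\pi(\dd z)$. Integrating the inequality
$p(x,z)p(z,y)\ge p(z,y)-\{1-p(x,z)\}$ against $\pi(\dd z)$ gives
\[
\kappa^{2T}(\dd y\mid x)\ge\{\bar p(y)-1/4\}_+\,\pi(\dd y).
\]
The right side has mass at least $1/2$, so \eqref{eq:minor} holds with
$C=\X$, $\ell=2T$ and $\beta=1/2$. Then $L1=127/128$, and
\[
\Gamma_m=K(K+1)c_0\sum_{j\ge m}\Big(\frac{127}{128}\Big)^{\lfloor j/(4T)\rfloor}
\le512\,c_0K(K+1)T\Big(\frac{127}{128}\Big)^{\lfloor m/(4T)\rfloor}.
\]
The first term of \eqref{eq:eps} is at most $K2^{-\lfloor m/T\rfloor}$,
because $\kappa^T$ contracts total variation by a factor $1/2$. Taking $u=0$
and using $127/128\le e^{-1/128}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
The choice of $m$ gives $\varepsilon_m\le\delta/2$. With $n_0=m(K+1)$,
Markov's inequality bounds $\Pr(M(t)<m)=\Pr(A_{n_0}>t)$ by $n_0\bar h/t$ in
case (a), and by $\exp(n_0-t/\bar h)$ in case (b).
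\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
It suffices to prove the bound conditionally on the history up to the first
arrival at or after $s$. If that arrival is later than $t$, then $D=0$ and
the bound is trivial. Otherwise, start a process with timing $Q$ from the
same state and time, and couple the transitions of the two processes
maximally until they first differ. The event $\{D\ge i\}$ is determined
before the $i$th transition. So the probability of a difference among the
first $D$ transitions is at most $\sum_{i\geq1}\eta\Pr(D\ge i)=\eta\E[D]$.
If there is none, both processes return the same states, and both have
completed $D-1$ transitions by time $t$. The second process therefore
completes fewer than $m$ sweeps with probability at most
$\Pr(D\le m(K+1))+\eta\E[D]$. Apply Theorem~\ref{thm:main}(b) to it, and add
the coupling error $\eta\E[D]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
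Set
\[
q=k^3,\quad R=q^{6k},\quad B=2Rq,\quad\Lambda=k^2B,\quad
\eta=\frac1{k^2\Lambda},\quad t=kR-\frac12,
\]
so that $T=12\Lambda$.

\emph{The kernel.} A state is
$(a,b,p)\in\mathbb{Z}_q\times\mathbb{Z}_q\times\{0,1,\dots\}$. Call $(a,b)$
its \emph{edge}, $b$ its \emph{label} and $p$ its \emph{age}. With
probability $1-1/\Lambda$ the chain moves to $(a,b,p+1)$. Otherwise it
\emph{restarts}, moving to $(b,(p+1)\bmod q,0)$.

Two copies with the same restart times agree from the third restart onwards.
That restart takes $3\Lambda$ steps on average, so it has occurred by step
$T$ with probability at least $3/4$. Hence there is a unique invariant
distribution $\pi$, and the mixing time is at most $T$. A geometric
distribution with parameter $1/\Lambda$ has non-increasing probabilities,
so it gives each residue class modulo $q$ mass at most
$1/\Lambda+1/q\le2/q$. The age is geometric under $\pi$, and so
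\begin{equation}\label{eq:small}
\pi(p\equiv0\bmod q)\le2/q.
\end{equation}
Start the chain that moves first at $(0,0,B)$ and the other at $(0,1,B)$.
Because $q$ divides $B$, the new labels of a chain are the gaps between its
restarts, counted in its own steps from step zero and reduced modulo $q$.
All these labels are independent, and take any given value with probability
at most $2/q$.

\emph{The timing.} Give each edge $e\in\mathbb{Z}_q^2$ a weight
$w(e)\in\{R+1,\dots,2R\}$, in such a way that distinct sets of at most $k$
edges have distinct total weights. This is possible: there are at most
$(q^2+1)^k\le q^{3k}$ such sets, hence fewer than $R$ pairs of them, and
under independent uniform weights each pair has equal totals with
probability at most $1/R$. For offsets $r(e,j)\in\{0,\dots,q-1\}$, to be
chosen below, let
\[
I_e=\{q(j-1)+r(e,j):1\le j\le w(e)\}\subset\{0,\dots,B-1\}.
\]
A transition out of a state with edge $e$ and age $p\in I_e$ is \emph{slow}
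and takes time $1+\eta$. All other transitions take time $\eta$.

\emph{A likely event.} Number the interleaved transitions $1,2,\dots$. Let
$n_1<n_2<\cdots$ be those that are restarts, and let $e_i$ be the edge
created by transition $n_i$. The variables $n_1,n_2-n_1,\dots$ are
independent and geometric with mean $\Lambda$. Let $E$ be the event that
\begin{enumerate}
\item[(i)] $n_{i+1}-n_i>2B$ for $1\le i\le k$;
\item[(ii)] the $2k+2$ labels consisting of $0$, $1$ and the first $k$ new
labels of each chain are distinct;
\item[(iii)] $n_{k+1}\le1/(2\eta)$;
\item[(iv)] $n_{k/2}\ge k\Lambda/4$.
\end{enumerate}
By union bounds, (i) fails with probability at most $2kB/\Lambda=2/k$, and
(ii) with probability at most $\binom{2k+2}{2}\,2/q$. By the inequalities of
Markov and Chebyshev, (iii) and (iv) fail with probabilities at most
$2(k+1)/k^2$ and $8/k$. So $\Pr(E)=1-O(1/k)$. The event $E$ does not depend
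on the offsets.

\emph{The transition that is interrupted.} Work on $E$. No transition up to
$n_1$ is slow, since both ages start at $B$. By (i), for $i\le k$ the chain
that restarts at $n_i$ makes all $w(e_i)$ of its slow transitions strictly
between $n_i$ and $n_{i+1}$. There are no other slow transitions up to
$n_{k+1}$. Let $i$ be the least index with $w(e_1)+\dots+w(e_i)\ge kR$, so
that $k/2\le i\le k$, and put
\[
j=kR-\{w(e_1)+\dots+w(e_{i-1})\}.
\]
The $(kR)$th slow transition overall is the $j$th after restart $i$. If it
is transition $n+1$, then (iii) gives $A_n=kR-1+n\eta\le t<A_{n+1}$. So this
transition is in progress at the deadline. By (iv), $N(t)\ge k\Lambda/4$,
and hence $M(t)\ge k\Lambda/8=kT/96$, this last number being an integer.

Let $s$ and $s'$ be the steps at which the working and waiting chains last
restarted, each in its own count, with zero for a chain that has not
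restarted. Let $\iota=0$ if the working chain is the one that moves first,
and $\iota=1$ otherwise. The working chain has age $p=q(j-1)+r(e_i,j)$ and
has made $s+p$ steps. The waiting chain has made $s+p+\iota$ steps, so its
age is congruent to
\begin{equation}\label{eq:age}
s-s'+\iota+r(e_i,j)\pmod q.
\end{equation}

\emph{Choosing the offsets.} None of $e_i,j,s,s',\iota$ depends on the
offsets. We claim that, on $E$, the pair $(e_i,j)$ determines
$s-s'+\iota$ modulo $q$. By (ii) the edges $e_1,\dots,e_{i-1}$ are distinct.
Their total weight is $kR-j$, so $j$ determines them as a set. By (ii)
again, these edges and $e_i$ form two vertex-disjoint directed paths, one
possibly of length zero, which start at $0$ and $1$ and list the successive
labels of the two chains. The path containing $e_i$ belongs to the working
chain, and its starting vertex is $\iota$. Summing the vertices of each path
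after the first gives $s$ and $s'$ modulo $q$. This proves the claim.

For every pair $(e,j)$ that occurs on $E$, we may therefore choose $r(e,j)$
to make \eqref{eq:age} vanish. Set the other offsets to zero. On $E$, the
returned state then has age divisible by $q$, and \eqref{eq:small} yields
\[
\err(t)\ge\Pr(E)-2/q=1-O(1/k).\qedhere
\]
\end{proof}

\end{document}
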